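\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{myfact}{Fact}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Probabilistically Triggered Arms without Independence:\\ The Minimax Regret of Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study combinatorial multi-armed bandits with probabilistically triggered arms when nothing is assumed about the joint distribution of the base arms. The triggering rule is the cascade: a super arm fills each of $k$ slots with one of $A$ base arms, and these are played in order until one returns $1$. The means of the arms then do not determine the reward, and the observed outcomes are biased by the triggering. Although there are $A^k$ super arms, we show that average regret $\eps$ is achievable after $A^{O(\sqrt{(k/\eps)\ln(1/\eps)})}$ rounds, for every bounded reward and even for adversarial outcomes. For $A\ge k^2$ and $\eps\ge1/k$, we prove that $A^{\Omega(\sqrt{k/\eps})}$ rounds are necessary, even for i.i.d.\ rounds in which every selected arm is triggered with probability at least $1/2$. Thus, up to horizon $A^{\Omega(k)}$, the minimax regret in $n$ rounds is $n\min\{1,k/\log_A^2 n\}$ within a factor $O(\ln k)$. We also find the best approximation ratios at shorter horizons. For the probability of a click it is $1/2$, although the offline problem has a $(1-1/e)$-approximation oracle. For the reliability of a route, no positive constant is achievable. The same construction gives an exponential lower bound for learning latent Markov decision processes to constant accuracy.
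\end{abstract}

\paragraph{keywords:} combinatorial multi-armed bandit, probabilistically triggered arms, dependent arms, cascade feedback, minimax regret.

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of base arms, called a super arm, and observes their outcomes. \citet{CWYW16} extended this model so that the outcomes of some arms may trigger others. They showed that any offline approximation oracle yields a learner with the same approximation ratio and small regret. Their model permits dependence among the arms, but it requires the expected reward to be a function of the means, and it treats each observed outcome as an unbiased sample of its arm. They close by asking what can be done when the means are not enough.

Both requirements can fail in simple applications. Consider a page with $k$ advertising slots, each of which must be filled from its own pool of $A$ advertisements. A visitor reads the page from the top and leaves at the first click. Visitors have different tastes, so the clicks are dependent. Moreover, the visitors who see the fifth advertisement are exactly those who ignored the first four. Its observed click rate therefore depends on what else was displayed.

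A second example is routing. A packet crosses $k$ hops, each offering $A$ parallel links, and the sender learns where the packet was dropped. Links fail together because they share equipment and weather. The sender wants the route that is most likely to work from end to end.

These problems combine two difficulties. The reward depends on interactions among as many as $k$ arms. In addition, the feedback need not identify even the mean of a single arm. If all first-hop links sometimes fail together, then no experiment reveals the state of the second hop on those occasions.

One can always treat the $A^k$ super arms as unrelated, at the cost of about $A^k$ rounds. With independent arms, polynomially many rounds suffice. We determine where arbitrary dependence lies between these extremes. In summary, our contributions are:
(a) a learner that reaches average regret $\eps$ after $A^{O(\sqrt{(k/\eps)\ln(1/\eps)})}$ rounds, with no assumption on the outcomes;
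(b) a lower bound of $A^{\Omega(\sqrt{k/\eps})}$ rounds, which determines the minimax regret up to a logarithmic factor;
(c) the optimal approximation ratios before this threshold, namely $1/2$ for clicks and $0$ for routing; and
(d) consequences for maximum coverage, influence maximization and latent Markov decision processes.
By (c), when dependence and triggering occur together, the ratio of an offline oracle need not carry over to the online problem, however much computation the learner has. All our results concern the number of rounds. The learner in (a) is not computationally efficient.

\paragraph{Related work.}
\citet{WC17} and \citet{Liu22} sharpened the regret bounds for triggered arms, assuming that the reward is a function of the means and that triggering does not bias the outcomes. General rewards have been treated for independent arms by \citet{Chen16} and \citet{AGNZ24}, and most recently by \citet{HG26}, \citet{ZN26} and \citet{HKS26}. The cascading bandits of \citet{Kveton15} also have independent arms.

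Without independence, the known efficient guarantees are approximate. \citet{RKJ08} and \citet{SG08} obtain the ratio $1-1/e$ for ranked lists, and \citet{NT26} obtain $\sqrt n$ regret at this ratio under a cardinality constraint. \citet{SGK09} approach $1-1/e$ for assignments to slots, exploring with partial assignments. \citet{AM03} give competitive algorithms for routing under adversarial failures. To our knowledge, no bound better than $A^{\Theta(k)}$ rounds was known for approaching the optimum in our model.

On the negative side, \citet{SJR16} force exhaustive search with dependent arms, at a reward gap that is exponentially small in $k$. The lower bound of \citet{KECM21} for latent Markov decision processes can be read as a cascade with a gap of order $1/k$. Their construction is one ingredient of our Theorem~\ref{thm:lower}. \citet{FT17} show that $1/2$ is the best ratio for general submodular functions when all queries have size exactly $k$, but that it can be beaten for coverage functions. Our Theorem~\ref{thm:ratio} shows that with slots it cannot be beaten for coverage, even when the position of the click is observed.

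Our proofs borrow several ideas. The exponent $\sqrt k$ is familiar from approximate inclusion--exclusion \citep{LN90}, which we compare with our result in Section~\ref{sec:discuss}. Bounding a polynomial through its values on a short arc follows \citet{BE97} and work on population recovery \citep{MS13,DOS17,PSW17}. The passage from information to adversarial regret follows \citet{RV16}, \citet{BDKP15} and \citet{LS19}. Obtaining measures with equal moments by duality is standard \citep[e.g.][]{WY16}.

\paragraph{Paper organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} gives the algorithm, the main theorems and their proofs. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:conclude} lists open problems.

\section{Cascade CMAB Framework}\label{sec:model}

There are $k$ slots and $A\ge2$ options per slot. The $m=kA$ base arms are the pairs $(i,a)\in[k]\times[A]$, and an outcome vector is an element $x\in\{0,1\}^{[k]\times[A]}$. A super arm $S\in[A]^k$ selects one option in every slot. The arm $(1,S_1)$ is always triggered, and each outcome $0$ triggers the selected arm of the next slot. The feedback is therefore the \emph{stopping position}
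\[
\tau(S,x)=\min\{i: x_{i,S_i}=1\},
\]
with $\tau(S,x)=k+1$ if all selected outcomes are $0$. The reward is $R(S,\tau(S,x))$ for a known function $R$ with values in $[0,1]$. The main examples are the \emph{click reward} $\I\{\tau\le k\}$ and the \emph{pass reward} $\I\{\tau=k+1\}$.

For a distribution $P$ on outcome vectors, let $r_P(S)=\E_{x\sim P}R(S,\tau(S,x))$ and $\opt_P=\max_S r_P(S)$. A learner may know the horizon $n$ and may randomize. We write $S^t$ for the super arm it plays in round $t$.

\begin{mydef}[Regret]
In the \emph{stochastic} setting, $x^1,\dots,x^n$ are i.i.d.\ from an arbitrary unknown $P$, and the $\alpha$-approximation regret is $n\alpha\,\opt_P-\E\sum_t r_P(S^t)$. For $\alpha=1$ we call it the regret. In the \emph{adversarial} setting, $x^1,\dots,x^n$ is an arbitrary fixed sequence, and the regret is
\[
\max_S\sum_{t=1}^n R(S,\tau(S,x^t))-\E\sum_{t=1}^n R(S^t,\tau(S^t,x^t)).
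\]
\end{mydef}

An adversarial upper bound implies the same stochastic upper bound. For two distributions $P,Q$ and a super arm $H$, we write $\TV_H(P,Q)$ for the total variation distance between the laws of $\tau(H,x)$ under $P$ and under $Q$.

\section{Hybrid Sampling Algorithm and Regret Bounds}\label{sec:alg}

Given a target accuracy $\eps\in(0,1/2]$, set
\begin{equation}\label{eq:param}
j=\lceil 39/\eps\rceil,\qquad \delta=\frac1{2j},\qquad d=\Bigl\lceil\sqrt{128\,kj\ln j}\,\Bigr\rceil .
\end{equation}
If $d>k$, we run Exp3 \citep{ACFS02} on all super arms. Otherwise we explore by recombining plausible super arms and changing a few slots at random.

\begin{mydef}[Hybrid distribution]\label{def:hybrid}
For a distribution $\pi$ on super arms, $\rho_\pi$ is the law of the following super arm. Draw $q\in[j]$, $u\in\{0,\dots,d\}$ and $\ell\in[k+1]$ independently and uniformly. Draw \emph{references} $B^1,\dots,B^q$ independently from $\pi$, and a uniform set $J\subseteq[k]$ of size $u$. Independently for each slot $i\in[k]$, use a uniform option if $i\in J\cup\{\ell\}$, and otherwise copy the option of a uniformly chosen reference.
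\end{mydef}

\begin{algorithm}[t]
\caption{Hybrid sampling.}\label{alg:hybrid}
\begin{algorithmic}[1]
\STATE Input: a prior on sequences $(x^1,\dots,x^n)$. Let $S^*$ be the best super arm in hindsight, with ties broken by a fixed rule.
\FOR{$t=1,\dots,n$}
\STATE Let $\pi_t$ be the posterior law of $S^*$ given the history.
\STATE Play $S^t$ drawn from $(1-1/j)\,\pi_t+(1/j)\,\rho_{\pi_t}$, and observe the stopping position.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We bound the expected regret of Algorithm~\ref{alg:hybrid} under every prior. The minimax theorem then gives one learner that needs no prior.

\begin{mythm}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $k$, $A$, $R$ and $\eps\in(0,1/2]$. If
\[
n\ge A^{C\sqrt{(k/\eps)\ln(1/\eps)}},
\]
then some learner has regret at most $\eps n$ on every sequence of $n$ outcome vectors.
\end{mythm}

The exponent is optimal up to the factor $\sqrt{\ln(1/\eps)}$.

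\begin{mythm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for both the click reward and the pass reward. Let $k\ge4$, $A\ge k^2$, $1/k\le\eps\le1$ and $n\le A^{c\sqrt{k/\eps}}$. For every learner there is a distribution $P$ on which its regret is at least $\eps n/64$. Under $P$, every super arm triggers each of its $k$ base arms with probability at least $1/2$.
\end{mythm}

\begin{mycor}\label{cor:minimax}
Let $k\ge4$, $A\ge k^2$ and $L=\log_A n\in(0,ck]$. For the click and pass rewards, in both the stochastic and the adversarial setting, the minimax regret $\mathrm{Reg}^*(n)$ satisfies
\[
\Omega\Bigl(n\min\Bigl\{1,\frac{k}{L^2}\Bigr\}\Bigr)\le \mathrm{Reg}^*(n)\le O\Bigl(n\min\Bigl\{1,\frac{k}{L^2}\ln\Bigl(2+\frac{L^2}{k}\Bigr)\Bigr\}\Bigr).
\]
\end{mycor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\eps=\min\{1,c^2k/L^2\}$. Apply Theorem~\ref{thm:upper} with $\eps=(C^2+2)(k/L^2)\ln(2+L^2/k)$ if this is at most $1/2$, and use the trivial bound $n$ otherwise.
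\end{proof}

The last theorem describes what approximation can achieve before the threshold.

\begin{mythm}\label{thm:ratio}
Let $A\ge k^2$ and $\eps\in(0,1)$, and suppose that $d_0=\lfloor\eps\sqrt{k/8}\rfloor\ge1$. For every learner and each of the two rewards, there is a distribution $P$ with $\opt_P\ge1-\eps$ such that in every round $t\le\eps A^{d_0/2}$,
\[
\E\, r_P(S^t)\le
\begin{cases}
1/2+2\eps&\text{for the click reward},\\
2\eps&\text{for the pass reward}.
\end{cases}
\]
Moreover, $P$ is a mixture of $O(k^{3/2})$ product distributions.
\end{mythm}

The ratio $1/2$ for clicks is attained with polynomial regret, as we recall in Section~\ref{sec:pmc}.

\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We first write down an optimistic estimate of the loss of a super arm $S$. It uses only mixtures of $S$ with references, and it is accurate whenever one of the references runs at least as far as $S$. We then show that these mixtures, which are mostly $S$, are controlled by hybrids that take only $d+1$ slots from $S$. Until the final step we assume $d\le k$.

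Fix $S$, references $B^1,\dots,B^j$ and an outcome vector $x$. Let $a_i=1-x_{i,S_i}$ and $b^h_i=1-x_{i,B^h_i}$, and set $a_{k+1}=0$.

\begin{mydef}[Mixtures and weights]
For nonempty $I\subseteq[j]$, let $b_i^I=|I|^{-1}\sum_{h\in I}b_i^h$. For $\ell\in[k+1]$ and $s\in\mathbb C$, define
\[
g_\ell^I(s)=(1-a_\ell)\prod_{i<\ell}\bigl(sa_i+(1-s)b_i^I\bigr),
\qquad
w_\ell=\sum_{\emptyset\ne I\subseteq[j]}(-1)^{|I|+1}g_\ell^I(1-|I|\delta).
\]
\end{mydef}

\begin{mylem}[Weights locate the stopping position]\label{lem:weights}
Let $\tau=\tau(S,x)$. Then $w_\ell=0$ for $\ell<\tau$, $0\le w_\tau\le1$, and $\sum_{\ell>\tau}|w_\ell|\le4\delta$. If $\tau(B^h,x)\ge\tau$ for some $h$, then $w_\tau=1$.
\end{mylem}
\begin{proof}
If $a_\ell=1$, then $w_\ell=0$. This covers $\ell<\tau$. Now fix $\ell$ with $a_\ell=0$. Give each slot $i<\ell$ an independent label, which is $0$ with probability $1/2$ and equals each $h\in[j]$ with probability $\delta$. Let $U_h$ and $V_h$ be the products of $a_i$ and of $b_i^h$ over the slots labelled $h$. By independence of the labels,
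\[
g_\ell^I(1-|I|\delta)=\E\Bigl[U_0\prod_{h\in I}V_h\prod_{h\in[j]\setminus I}U_h\Bigr],
\qquad\text{so}\qquad
w_\ell=\E\Bigl[U_0\Bigl(\prod_{h=1}^jU_h-\prod_{h=1}^j(U_h-V_h)\Bigr)\Bigr].
\]
For $\ell=\tau$, every $U_h$ equals $1$, and $w_\tau=1-\E\prod_h(1-V_h)\in[0,1]$. If $\tau(B^h,x)\ge\tau$, then $V_h=1$ always, and so $w_\tau=1$.

For $\ell>\tau$, let $Z=\{i<\ell:a_i=0\}$ and $z=|Z|\ge1$. Then $U_0\prod_hU_h=0$. Hence $|w_\ell|$ is at most the probability of the event that $U_0=1$ and $U_h\ne V_h$ for all $h\in[j]$. Condition on the labels outside $Z$. Let $G$ be the set of $h\in[j]$ such that $b_i^h=1$ for all slots outside $Z$ labelled $h$.

On the event, no slot of $Z$ has label $0$. If a label $h\in[j]$ occurs in $Z$, then $U_h=0$ and $V_h=1$, so $h\in G$. If it does not, then $U_h=1$ and $V_h=0$, so $h\notin G$. The set of labels in $Z$ is therefore exactly $G$. This requires $|G|\le z$, and then its probability is at most $(|G|\delta)^z\le z\delta\,2^{-(z-1)}$, because $|G|\delta\le1/2$. Different values of $\ell$ with $a_\ell=0$ have different $z$, and $\sum_{z\ge1}z2^{-(z-1)}=4$.
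\end{proof}

Next fix $\pi$, $S$ and two distributions $P,Q$ on outcome vectors. Let $f(\ell)=1-R(S,\ell)$ be the loss of $S$. From now on the references are drawn independently from $\pi$, and independently of $x$. Define
\[
F_q(s)=(\E_{x\sim P}-\E_{x\sim Q})\,\E_B\sum_{\ell=1}^{k+1}f(\ell)\,g_\ell^{[q]}(s),
\]
\[
\eta(P,Q)=\E_{H\sim\rho_\pi}\TV_H(P,Q),
\qquad
\eta_0=\frac{e^{-2d}}{j(d+1)(k+1)A^{d+1}} .
\]
We use the Poisson inequality for the subharmonic function $\ln|G|$.

\begin{myfact}\label{fact:poisson}
For every complex polynomial $G$ and every $0\le y<1$,
\[
\ln|G(y)|\le\frac1{2\pi}\int_0^{2\pi}\frac{1-y^2}{|e^{\mathrm i\theta}-y|^2}\ln|G(e^{\mathrm i\theta})|\,\mathrm d\theta .
\]
\end{myfact}

\begin{mylem}[From hybrids to mixtures]\label{lem:continue}
If $\eta(P,Q)\le\eta_0$, then $|F_q(1-q\delta)|\le16\,j^{-2q}$ for every $q\in[j]$.
\end{mylem}
\begin{proof}
We first show that $F_q$ is small near $0$. For $J\subseteq[k]$, let $H_{J,\ell}$ follow $S$ on $J\cup\{\ell\}$ and copy each other slot from an independently and uniformly chosen member of $B^1,\dots,B^q$. Expanding the product in $g_\ell^{[q]}$ gives $F_q(s)=\sum_J s^{|J|}(1-s)^{k-|J|}\phi(J)$, where
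\[
\phi(J)=\sum_{\ell=1}^{k+1}f(\ell)\,\E\bigl[P(\tau(H_{J,\ell},x)=\ell)-Q(\tau(H_{J,\ell},x)=\ell)\bigr].
\]
Let $\phi_u$ be the average of $\phi(J)$ over $|J|=u$. Always $|\phi_u|\le k+1$. In Definition~\ref{def:hybrid}, each triple $(q,u,\ell)$ has probability $1/(j(d+1)(k+1))$, and the uniform options all agree with $S$ with probability at least $A^{-(d+1)}$. For $u\le d$ this gives
\[
|\phi_u|\le j(d+1)(k+1)A^{d+1}\eta(P,Q)\le e^{-2d}.
\]
The coefficient of $s^p$ in $F_q$ is $\binom kp\sum_{u\le p}\binom pu(-1)^{p-u}\phi_u$. Its modulus is at most $\frac{(2k)^p}{p!}\max_{u\le p}|\phi_u|$. Thus, for $|s|\le d/(20k)$,
\begin{equation}\label{eq:small}
|F_q(s)|\le e^{-2d}e^{d/10}+(k+1)\sum_{p>d}(e/10)^p\le e^{-d}+(k+1)e^{-1.3d}\le2e^{-d},
\end{equation}
where the last step uses $d\ge100\sqrt k$.

We next bound $F_q$ on the circle $|s-\frac12|=\frac12$, on which $|s|^2+|1-s|^2=1$. If $a_i=1$, the factor $sa_i+(1-s)b_i^I$ is a convex combination of $s$ and $1$, so its modulus is at most $1$. If $a_i=0$, its modulus is at most $|1-s|$. Only indices with $a_\ell=0$ contribute, so for $s\ne0$,
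\[
|s|^2\sum_\ell|g_\ell^I(s)|\le\frac{|s|^2}{1-|1-s|}=1+|1-s|\le2 .
\]
Put $s=(1+\zeta)/2$ and $G(\zeta)=s^2F_q(s)/4$. Then $|G|\le1$ on the unit circle. By \eqref{eq:small}, $|G|\le e^{-d}$ on the arc of length $d/(5k)$ centered at $-1$.

Apply Fact~\ref{fact:poisson} at $y=1-2q\delta\in[0,1)$. The kernel is at least $(1-y)/(1+y)\ge q\delta$, so
\[
\ln|G(y)|\le-\frac{q\delta d^2}{10\pi k}\le-\frac{qd^2}{64kj}\le-2q\ln j .
\]
The point $y$ corresponds to $s=1-q\delta\ge1/2$, where $|F_q(s)|\le16|G(y)|$.
\end{proof}

\begin{mylem}[Regret is visible]\label{lem:visible}
For every $\pi$, every $P$ and every family of distributions $(Q_S)$,
\[
\E_{S\sim\pi}\bigl[r_{Q_S}(S)-r_P(S)\bigr]\le\frac{37}{j}+\frac1{\eta_0}\,\E_{S\sim\pi}\,\eta(P,Q_S).
\]
\end{mylem}
\begin{proof}
Fix $S$ and write $Q=Q_S$. Let $\hat f(x)=\E_B\sum_\ell f(\ell)w_\ell$ and $\kappa(S,x)=\Pr_B\{\tau(S,x)>\max_h\tau(B^h,x)\}$. By Lemma~\ref{lem:weights},
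\[
f(\tau(S,x))-4\delta-\kappa(S,x)\le\hat f(x)\le f(\tau(S,x))+4\delta .
\]
Use the left inequality under $P$ and the right one under $Q$. This gives
\[
r_Q(S)-r_P(S)\le8\delta+\E_{x\sim P}\kappa(S,x)+\sum_{q=1}^j(-1)^{q+1}\binom jqF_q(1-q\delta).
\]
If $\eta(P,Q)\le\eta_0$, Lemma~\ref{lem:continue} bounds the last sum by $16((1+j^{-2})^j-1)\le32/j$. If not, then $r_Q(S)-r_P(S)\le1<\eta(P,Q)/\eta_0$. In both cases,
\[
r_Q(S)-r_P(S)\le\frac{36}j+\E_{x\sim P}\kappa(S,x)+\frac{\eta(P,Q)}{\eta_0}.
\]
Now draw $S$ from $\pi$. For each $x$, the $j+1$ stopping positions of $S,B^1,\dots,B^j$ are i.i.d., so the first is strictly the largest with probability at most $1/(j+1)$. Since $P$ does not depend on $S$, the middle term averages to at most $1/(j+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $d\le k$, and run Algorithm~\ref{alg:hybrid} on a sequence drawn from its prior. Condition on the history before round $t$. Let $P$ be the law of $x^t$, let $Q_S$ be its law given also $S^*=S$, and let $\eta_t=\E_{S\sim\pi_t}\eta(P,Q_S)$, with $\eta$ defined from $\pi_t$. In this round, $S^*$ earns $\E_{S\sim\pi_t}r_{Q_S}(S)$ in expectation, and the learner earns at least $\E_{S\sim\pi_t}r_P(S)-1/j$. By Lemma~\ref{lem:visible}, the difference is at most $38/j+\eta_t/\eta_0$.

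Let $I_t$ be the mutual information, given this history, between $S^*$ and the action and feedback of round $t$. The action is conditionally independent of the sequence. Pinsker's and Jensen's inequalities therefore give
\[
I_t\ge\frac2j\,\E_{S\sim\pi_t}\E_{H\sim\rho_{\pi_t}}\TV_H(P,Q_S)^2\ge\frac{2\eta_t^2}{j}.
\]
By the chain rule, $\E\sum_tI_t\le k\ln A$. By Cauchy--Schwarz, the expected regret is at most
\[
\frac{38n}{j}+\frac1{\eta_0}\sqrt{njk\ln A}.
\]
This is at most $39n/j\le\eps n$ once $n\ge j^3k\ln A/\eta_0^2$. As $j,k\le d^2$ and $A\ge2$, that threshold is $A^{O(d)}$.

There are finitely many sequences of length $n$ and finitely many deterministic learners. We have shown that every prior has a response with expected regret at most $\eps n$. By von Neumann's minimax theorem, one randomized learner has this guarantee on every sequence.

If $d>k$, Exp3 has regret $O(\sqrt{nA^kk\ln A})$, which is again at most $\eps n$ for $n\ge A^{O(d)}$. Finally, $d=O(\sqrt{(k/\eps)\ln(1/\eps)})$ by \eqref{eq:param}.
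\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

The parameters in \eqref{eq:param} are no longer in use. Both lower bounds hide a good super arm $S^*$ so that the feedback is uninformative until many of its slots are guessed at once.

\begin{mylem}[Hidden super arm]\label{lem:needle}
Let $A\ge k^2$. Suppose there are distributions $(P_{S^*})_{S^*\in[A]^k}$ and a law $\nu$ such that, under $P_{S^*}$, the position $\tau(S,x)$ has law $\nu$ whenever $S$ agrees with $S^*$ in fewer than $d$ slots. Then for every learner and every $n$ there is an $S^*$ with the following property. Under $P_{S^*}$, the probability that one of $S^1,\dots,S^n$ agrees with $S^*$ in at least $d$ slots is at most $nA^{-d/2}$.
\end{mylem}
\begin{proof}
Draw $S^*$ uniformly. Couple the real run with a run whose feedback is i.i.d.\ from $\nu$, independently of $S^*$. They can be made to play the same super arms up to and including the first one with $d$ agreements. In the second run, each super arm has $d$ or more agreements with probability at most $\binom kdA^{-d}\le A^{-d/2}$. Take a union bound over rounds, and then fix $S^*$.
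\end{proof}

We use two classical facts. The second follows from the Hahn--Banach and Carath\'eodory theorems.

\begin{myfact}[Markov's inequality for polynomials]\label{fact:markov}
A real polynomial $\Pi$ of degree at most $g$ satisfies $\max_{[0,D]}|\Pi'|\le(2g^2/D)\max_{[0,D]}|\Pi|$.
\end{myfact}

\begin{myfact}[Duality]\label{fact:dual}
Let $\Lambda$ be a linear functional on an $r$-dimensional space of continuous real functions on a compact set $K$, with $|\Lambda(\varphi)|\le\gamma\max_K|\varphi|$. Then $\Lambda$ is integration against a signed measure that has at most $r+1$ atoms in $K$ and total absolute mass at most $\gamma$.
\end{myfact}

The hard distribution is built from the coefficients of a polynomial. Let $p(s)=s^2(1+s)/2$.

\begin{mylem}[Small correction]\label{lem:correct}
For every integer $D\ge3$ there are an integer $g\ge\max\{2,\sqrt D/450\}$ and reals $e_2,\dots,e_D$ such that $\sum_bb|e_b|\le1/70$ and $s^g$ divides $p(s)+\sum_be_b(1-s)^b$.
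\end{mylem}
\begin{proof}
Let $g=\max\{2,\lfloor\sqrt D/225\rfloor\}$. If $g=2$, take all $e_b=0$. Otherwise write $p(s)=\sum_{b=0}^3p_b(1-s)^b$, where $(p_0,\dots,p_3)=(1,-\frac52,2,-\frac12)$. The divisibility holds if and only if
\[
\sum_{b=2}^De_b\Pi(b)=-\sum_{b=0}^3p_b\Pi(b)\qquad\text{for all polynomials $\Pi$ of degree less than $g$}.
\]
We apply Fact~\ref{fact:dual} to the functions $\Pi(b)/b$ on $\{2,\dots,D\}$. It suffices to show that $|\sum_bp_b\Pi(b)|\le1/70$ whenever $|\Pi(b)|\le b$ on this set.

Write $\Pi(y)=\Pi(2)+(y-2)\Pi_1(y)$. Then $|\Pi_1|\le5$ on $\{3,\dots,D\}$, and every point of $[0,D]$ is within distance $3$ of that set. By Fact~\ref{fact:markov}, $M=\max_{[0,D]}|\Pi_1|$ satisfies $M\le5+6g^2M/D$, so $M\le10$. Hence $|\Pi_1(y)-\Pi_1(0)|\le60g^2/D$ on $[0,3]$, and there $\Pi$ is within $120g^2/D$ of an affine function. The coefficients $p_b$ annihilate affine functions and $\sum_b|p_b|=6$. Thus $|\sum_bp_b\Pi(b)|\le720g^2/D\le1/70$.
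\end{proof}

\begin{mylem}[Powers]\label{lem:power}
Let $D$ and $g$ be as in Lemma~\ref{lem:correct}. For every integer $\lambda\ge1$ there are reals $\sigma_{ab}$, indexed by $a,b\ge0$ with $a+b\le\lambda D$, such that $F(s)=\sum_{a,b}\sigma_{ab}s^a(1-s)^b$ is divisible by $s^{\lambda g}$, $F(1)=1$, and
\[
W:=\sum_{a,b}(1+a+b)|\sigma_{ab}|\le8\lambda .
\]
\end{mylem}
\begin{proof}
Let $E(u)=\sum_be_bu^{b-2}$ and $\Phi(s,u)=p(s)+(1-s)^2E(u)$. Let $\sigma_{ab}$ be the coefficient of $s^au^b$ in $\Phi^\lambda$. Then $F(s)=\Phi(s,1-s)^\lambda$, which gives everything except the bound on $W$.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. This norm is submultiplicative. Binomial coefficients are unimodal, so
\[
\Bigl\|(1-s)\Bigl(\frac{1+s}2\Bigr)^r\Bigr\|=2^{1-r}\binom r{\lfloor r/2\rfloor}\le\frac2{\sqrt{r+1}} .
\]
For $1\le l\le\lambda$, use this $2l$ times with $r=\lfloor(\lambda-l)/(2l)\rfloor$. Since $r+1\ge\lambda/(3l)$, we get $\|p^{\lambda-l}(1-s)^{2l}\|\le(12l/\lambda)^l$. With $\binom\lambda l\le(e\lambda/l)^l$ and $\|E\|\le1/70$, the binomial theorem gives
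\[
\|\Phi^\lambda\|\le\sum_{l\ge0}(12e/70)^l\le2\qquad\text{for every }\lambda\ge0 .
\]
Let $\mathcal D=s\partial_s+u\partial_u$. Then $\|\mathcal D\Phi\|\le\frac52+4\sum_b(b-1)|e_b|\le3$. Therefore
$W=\|\Phi^\lambda\|+\|\mathcal D(\Phi^\lambda)\|\le2+\lambda\|\Phi^{\lambda-1}\|\,\|\mathcal D\Phi\|\le8\lambda$.
\end{proof}

The next lemma is the construction of \citet{KECM21}, stated for cascades.

\begin{mylem}[Chain]\label{lem:chain}
Fix slots $i_1<\dots<i_r$, and in each of them declare some options \emph{conforming}. There are outcome vectors $x_{(0)},\dots,x_{(r)}$, zero outside these slots, such that the following holds for every super arm $S$. Exactly one vector stops $S$ at each $i_l$, and exactly one does not stop it. The latter is $x_{(0)}$ if and only if $S$ conforms in all $r$ slots.
\end{mylem}
\begin{proof}
Let $x_{(l)}$ have ones at the conforming options of slot $i_l$, if $l\ge1$, and at the nonconforming options of slots $i_{l+1},\dots,i_r$. By induction, exactly one of $x_{(0)},\dots,x_{(l-1)}$ lets $S$ reach slot $i_l$. If $S$ does not conform there, that vector stops it. If $S$ conforms, $x_{(l)}$ stops it instead. The vectors with larger indices are zero in this slot.
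\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=\min\{\lfloor1/\eps\rfloor,\lfloor(k-1)/3\rfloor\}$ and $D=\lfloor(k-1)/\lambda\rfloor\ge3$. Then $1/(6\eps)\le\lambda\le1/\eps$ and $D\ge k/(2\lambda)$. Take $\sigma$ from Lemma~\ref{lem:power}, and let $d=\lambda g\ge\max\{2,\sqrt{k/\eps}/1600\}$.

Define $P_{S^*}$ as follows. With probability $1/2$, all outcomes are $0$. This gives the claim about triggering probabilities. Otherwise:
\begin{enumerate}
\item Choose $(a,b,l)$ with $0\le l\le a+b$, with probability $|\sigma_{ab}|/W$.
\item Choose uniformly two disjoint sets $J,J'\subseteq[k-1]$ of sizes $a$ and $b$. In a slot $i\in J$, only the option $S_i^*$ conforms. In a slot $i\in J'$, all options except $S_i^*$ conform.
\item On the first $k-1$ slots, use the vector $x_{(l)}$ of Lemma~\ref{lem:chain} for the slots $J\cup J'$.
\item Give all options of slot $k$ the same outcome. It is a fair coin if $l\ge1$, and it is $\I\{\sigma_{ab}>0\}$ if $l=0$.
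\end{enumerate}
By Lemma~\ref{lem:chain}, the probability of stopping at any given slot $i<k$ depends on neither $S$ nor $S^*$. If $S$ agrees with $S^*$ in $z$ of the first $k-1$ slots, the same lemma gives
\[
\Pr\{\tau(S,x)=k\}=\frac{\sum_{a,b}|\sigma_{ab}|+\psi(z)}{4W},
\qquad
\psi(z)=\sum_{a,b}\sigma_{ab}\Pr_{J,J'}\{S\text{ conforms on }J\cup J'\}.
\]
By symmetry, $\psi$ depends only on $z$. If each slot agrees independently with probability $s$, then $S$ conforms with probability $s^a(1-s)^b$. Hence
\[
\sum_{z=0}^{k-1}\binom{k-1}z\psi(z)s^z(1-s)^{k-1-z}=F(s).
\]
As $s^d$ divides $F$, we have $\psi(z)=0$ for all $z<d$. As $F(1)=1$, we have $\psi(k-1)=1$.

So Lemma~\ref{lem:needle} applies. Every super arm with fewer than $d$ agreements has a click probability that is below that of $S^*$ by $1/(4W)\ge\eps/32$. For $n\le A^{d/4}$, the learner plays only such super arms with probability at least $1-A^{-d/4}\ge1/2$. Its regret is then at least $\eps n/64$, and we may take $c=1/6400$. For the pass reward, complement the outcome in slot $k$.
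\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ratio}}

A chain spends most of its probability on concealment, so it cannot create a gap close to $1$. We now use a construction in which one small pool conceals all the slots.

\begin{mylem}[Equal moments]\label{lem:moments}
Let $d\ge1$ and $0<h\le1/(4d^2)$. There are probability measures $\beta_0$ on $\{0\}\cup[h,1]$ and $\beta_1$ on $[h,1]$, each with at most $d+3$ atoms, that agree on all polynomials of degree at most $d$ and satisfy $\beta_0(0)\ge1-2d^2h$.
\end{mylem}
\begin{proof}
Let $\Pi$ have degree at most $d$, with $|\Pi|\le1$ on $[h,1]$. By Fact~\ref{fact:markov}, $M=\max_{[0,1]}|\Pi|$ satisfies $M\le1+2d^2hM$. So $M\le2$ and $|\Pi(0)-\Pi(h)|\le4d^2h$. Fact~\ref{fact:dual} represents $\Pi(0)-\Pi(h)$ by a signed measure $\sigma^+-\sigma^-$ on $[h,1]$. Taking $\Pi=1$ shows that the two parts have equal mass, which is at most $2d^2h$. Add a unit mass at $0$ to $\sigma^-$, add a unit mass at $h$ to $\sigma^+$, and normalize.
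\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Apply Lemma~\ref{lem:moments} with $d=d_0$ and $h=2/(k\eps)$. Then $d_0^2h\le\eps/4$, so $\beta_0(0)\ge1-\eps/2$. Let $(\mu,\mu')$ be $(\beta_0,\beta_1)$ for the pass reward and $(\beta_1,\beta_0)$ for the click reward.

Call the option $S_i^*$ \emph{right} and the other options of slot $i$ \emph{wrong}. Let $P_{S^*}$ be the mixture of the following product distributions, in proportion to their weights. Outcomes that are not mentioned are $0$.
\begin{itemize}
\item \emph{Cohort} $(i,v)$, for each slot $i$ and each atom $v$ of $\mu$, has weight $\mu(v)$. The wrong options of slot $i$ are $1$. In each later slot, the right option is $1$ with probability $v$.
\item \emph{Pool} $v$, for each atom $v>0$ of $\mu'$, has weight $\mu'(v)/v$. In every slot, the right option is $1$ with probability $v$.
\item \emph{Slice} $i$, for each slot $i$, has weight $\mu'(0)$. The right option of slot $i$ is $1$.
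\end{itemize}
There are $O(kd_0)=O(k^{3/2})$ components. The pools have total weight $V\le1/h=k\eps/2$, and the total weight is $W=k+k\mu'(0)+V$.

We compute the weight that stops a super arm $S$ at slot $i$. If $S_i$ is wrong, only the cohorts of slot $i$ contribute, and the weight is $1$. Suppose $S_i$ is right and $z$ earlier slots are right. Cohorts of earlier wrong slots have already stopped $S$. Cohorts of the $z$ earlier right slots contribute
\[
\sum_{l=0}^{z-1}\int v(1-v)^l\,\mathrm d\mu=1-\int(1-v)^z\,\mathrm d\mu .
\]
The pools and slice $i$ together contribute $\int(1-v)^z\,\mathrm d\mu'$. For $z\le d_0$ the two integrals are equal, and the weight is again $1$. So every $S$ with fewer than $d_0$ right slots stops at each slot with probability $1/W$, and Lemma~\ref{lem:needle} applies.

For the pass reward, $W=k+V$. Such an $S$ passes with probability $V/W\le\eps/2$. The cohorts with $v=0$ never stop $S^*$, so $S^*$ passes with probability at least $k\beta_0(0)/W\ge(1-\eps/2)/(1+\eps/2)\ge1-\eps$.

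For the click reward, $W\ge k(2-\eps/2)$. Such an $S$ is clicked with probability $k/W\le(1+\eps)/2$. Every slice stops $S^*$, and every cohort now has $v\ge h$. The weight that does not stop $S^*$ is therefore at most $V+\sum_{l\ge0}(1-h)^l\le k\eps$, so $S^*$ is clicked with probability at least $1-\eps$.

Choose $S^*$ by Lemma~\ref{lem:needle} with $n=\lfloor\eps A^{d_0/2}\rfloor$. In each of these rounds, the learner has $d_0$ or more right slots with probability at most $\eps$. This gives both bounds.
\end{proof}

\subsection{Discussions}\label{sec:discuss}

\paragraph{Comparing to approximate inclusion--exclusion.}
If all $k$ selected outcomes were observed, one could estimate the joint law of every $O(\sqrt k)$ arms and recover click probabilities to constant accuracy by the method of \citet{LN90}. In a cascade these laws are not identifiable. Lemma~\ref{lem:weights} avoids them, since it needs only that some reference reaches the place where $S$ stops. The price appears in the dependence on accuracy, which is $1/\sqrt\eps$ in the exponent and is unavoidable by Theorem~\ref{thm:lower}.

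\paragraph{The role of the feedback.}
The stopping position is essential for Theorem~\ref{thm:upper}. Suppose that only the pass reward is observed and that every arm outside $S^*$ always returns $1$. Finding $S^*$ then takes $\Omega(A^k)$ rounds.

\paragraph{Fewer options.}
The assumption $A\ge k^2$ is used only to bound the probability of guessing $d$ slots. In general that probability is at most $(ek/(dA))^d$. For fixed $\eps$, the lower bounds thus remain exponential in $\sqrt k$ as soon as $A$ is a large enough multiple of $\sqrt k$.

\section{Applications}\label{sec:app}

\subsection{Maximum coverage with first-click feedback}\label{sec:pmc}

Suppose the same page is shown to many users in each round. Each user has an outcome vector, and dependence across users and advertisements is arbitrary. The learner sees each user's first click and earns the fraction of users who click. Theorem~\ref{thm:upper} holds unchanged, for any number of users. Indeed, Lemma~\ref{lem:visible} applies to each user with the same $\rho_\pi$, and the total variation distance for one user is at most that for the whole feedback.

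The offline problem is maximum coverage under a partition matroid, which has a $(1-1/e)$-approximation algorithm \citep{CCPV11}. By Theorem~\ref{thm:ratio}, however, for every fixed $\alpha>1/2$, large $k$ and $A\ge k^2$, the $\alpha$-approximation regret is linear for $A^{\Omega(\sqrt k)}$ rounds. This holds already with one user.

The ratio $1/2$ is attained by the known online form of the greedy algorithm \citep{FNW78,RKJ08,SGK09}. We recall the argument for one user. Run Exp3 in each slot $i$, where option $a$ has gain $\I\{\tau\ge i\}x_{i,a}$. The gain of the chosen option is $\I\{\tau=i\}$, which is observed. Let $N$ be the number of clicks, and let $S^*$ be optimal. Summing the guarantees over slots gives
\[
\E N+O(k\sqrt{nA\ln A})\ge\E\sum_{t}\sum_i\I\{\tau(S^t,x^t)\ge i\}\,x^t_{i,S_i^*}\ge n\,\opt_P-\E N,
\]
because the inner sum is at least $1$ whenever $S^*$ would be clicked and $S^t$ is not. So the $1/2$-approximation regret is $O(k\sqrt{nA\ln A})$. The best ratio therefore reaches $1/2$ after polynomially many rounds, stays at $1/2+o(1)$ for $A^{o(\sqrt k)}$ rounds, and is $1-o(1)$ after $A^{\omega(\sqrt k)}$ rounds.

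\subsection{Routing and latent Markov decision processes}

With the pass reward, Theorem~\ref{thm:ratio} gives networks in which one route works $99\%$ of the time, while the learner succeeds at most $1\%$ of the time for $A^{\Omega(\sqrt k)}$ rounds.

In a latent Markov decision process, one of $M$ processes is secretly drawn for each episode. The routing instance is of this form. The states are the hops and two absorbing states, the actions are the links, and the $M=O(k^{3/2})$ product distributions are the hidden processes. A policy amounts to a distribution over routes, and we may treat the learner's final policy as one more round. Hence, for $A\ge k^2$, at least $A^{\Omega(M^{1/3})}$ episodes are needed to find a policy of expected value above $0.01$, even when the optimal value is at least $0.99$. The exponential bound of \citet{KECM21} has a larger exponent, but it applies at accuracy of order $1/M$.

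\subsection{Application to social influence maximization}

Consider a cascade on a graph whose edge outcomes may be dependent. Suppose that one seed must be chosen from each of $k$ groups, and that an edge is tried, and hence observed, only while its head is inactive. Give candidate $(i,a)$ a private path of $i-1$ certain edges, followed by an edge with outcome $x_{i,a}$ into a common node $v$. Give $v$ certain edges to $\lceil k^2/\eps\rceil$ followers.

The seed of group $i$ tries to activate $v$ at step $i$, so the feedback is exactly $\tau(S,x)$. The spread is a constant, at most $k^2$, plus more than $k^2/\eps$ times the click reward. By Theorem~\ref{thm:ratio}, with $\eps$ small and $A\ge k^2$, any fixed ratio above $1/2$ again requires $A^{\Omega(\sqrt k)}$ rounds. This is consistent with \citet{CWYW16}, because here the spread is not a function of the edge probabilities.

\section{Conclusion}\label{sec:conclude}

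We have determined, up to a logarithmic factor, the minimax regret of cascades with arbitrarily dependent base arms. Learning to constant accuracy takes $A^{\Theta(\sqrt k)}$ rounds when $A\ge k^2$, and adversarial outcomes are essentially no harder than i.i.d.\ ones. Before that point, the guarantee of an offline oracle can be out of reach for statistical reasons alone.

Several questions remain. We have not closed the logarithmic gap in Corollary~\ref{cor:minimax} or found the exponent for constant $A$, and our constants are not optimized. The upper bound recombines super arms slot by slot, so it does not cover routes in general graphs. The lower bounds require every slot to be filled. We do not know whether $1-1/e$ is a statistical barrier for coverage when slots may be left empty or all selected outcomes are observed.

\end{document}
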